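\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Partial least squares for ill-posed\\ generalized linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial least squares (PLS) has been used with binary responses for thirty years, but its
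convergence theory concerns the squared loss, for which the iterates are polynomials in the
covariance matrix. This paper develops a finite-sample theory for nonlinear links, including
logistic regression, under sub-Gaussian random design. The algorithm minimizes the loss over
the span of its past gradients and is stopped by an observable clock. It is well defined for
separable data. It satisfies a bias-variance bound at least as good as the classical one for
ridge regression, and each direction of large variance costs at most two components. Its bias
saturates, in contrast with linear PLS. Iteratively reweighted PLS started from this estimator
removes the saturation and attains the minimax rates for prediction and estimation at every
degree of smoothness. The constants involve no dimension, eigengap, condition number or
stability constant of a Krylov space. In the extended latent factor model with a nonlinear
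link, the latent coefficients are recovered at the parametric rate plus the inverse
signal-to-noise ratio, up to one logarithm, however large the variances of the irrelevant
features are. The main tool is a perturbation bound for PLS that uses no polynomials.
\end{abstract}

\section{Introduction}\label{sec:intro}

High-dimensional data in the life sciences often come with a discrete response. A tumour is of
one type or another, a patient is a case or a control, a simulated protein channel is open or
closed. The features are strongly correlated, and their leading directions of variation may have
nothing to do with the response. A common remedy is the Partial Least Squares (PLS) algorithm of
\cite{wold}, adapted to a generalized linear model in one of two ways. The iteratively reweighted
PLS (IRPLS) of \cite{marx} replaces each weighted least-squares step of Fisher scoring by a PLS
fit. It was modified by \cite{fort} and \cite{ding} to cope with separable data and failures to
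converge. The methods of \cite{bastien} and \cite{momma} instead extract a new component from the
current fit and then refit the model on all components.

For a linear link, \cite{fk23} explain the success of PLS through an extended latent factor model
\begin{equation}\label{eq:elfm}
 x=q+\sigma e+x_\perp,\qquad \E(y\,|\,q)=g(q^t\alpha),
\end{equation}
with $g$ the identity. Here $q$ is of low rank, $\sigma e$ is a small residual and $x_\perp$
collects irrelevant features of arbitrary variance. They end by proposing
Equation~\eqref{eq:elfm} with a general link $g$ as an open problem. They note that the existing
generalized PLS algorithms lack a comprehensive theory, and they single out the outer reweighting
iteration as the main obstacle. To our recollection they have also announced rates for a
reweighted variant, but we know of no written account.

Two techniques are available for linear PLS. \cite{fk23,fk25} compare sample and population
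Krylov spaces, at the price of stability constants that are not quantified. The other technique
goes back to \cite{nem86} and \cite{hanke} and studies the zeros of the residual polynomials. It
underlies the rates of \cite{bk}, \cite{singer} and \cite{babii} and the oracle inequalities of
\cite{hr}. With a nonlinear link, a method that refits on its components has neither Krylov spaces
nor residual polynomials. Optimal rates for such losses are known for penalized methods, namely
for ridge by \cite{mf} and for iterated ridge by \cite{bmr}, both for bounded features. These
methods do not reduce the dimension. We know of no comparable result for either family of
generalized PLS algorithms.

We make three contributions. The first is an oracle inequality for the algorithm obtained by
applying the steepest-descent construction in Section~2.2 of \cite{fk23} to the likelihood, see
Theorem~\ref{thm:sam}. It needs no initial estimate and it bounds the number of components. The
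proof replaces polynomials by Bessel's inequality for the mutually orthogonal gradients and by a
Gr\"onwall argument on each spectral scale. The bound has one term that is absent for the squared
loss, and we show that this term is necessary. The second contribution is an oracle inequality for
IRPLS started from this estimator, in which that term disappears, see Theorem~\ref{thm:irpls}. No
sample splitting is used. The third is a solution of the estimation problem in
Equation~\eqref{eq:elfm} for Lipschitz links and sub-Gaussian data, see Theorem~\ref{thm:elfm}.

\section{Generalized Latent Factor Framework}\label{sec:frame}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^p\times\R$, and $p$ may exceed
$n$. We write $\Sigma=\E(xx^t)$ and $\wh\Sigma=n^{-1}\sum_i x_ix_i^t$. For a positive semidefinite
matrix $A$ we write $\|u\|_A^2=u^tAu$, denote its range by $\mR(A)$ and its eigenvalues by
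$\la_1(A)\ge\la_2(A)\ge\cdots$, continued by zeros. The Euclidean norm is $\|\cdot\|$ and
$\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$.

\begin{assumption}[Model-Free, sub-Gaussian]\label{ass}
The known function $g$ satisfies $0<g'\le1$, and $g'$ is Lipschitz with constant $\omega\ge0$.
For some $L\ge1$, one has $\|y-g(0)\|_{\psi_2}\le L$ and $\|x^tu\|_{\psi_2}\le L\|u\|_\Sigma$ for
all $u\in\R^p$.
\end{assumption}

The identity and the logistic function are admissible. The features may be degenerate and may
include an intercept. With $\Psi$ a primitive of $g$, the population and sample losses are
\[
 F(\beta)=\E\{\Psi(x^t\beta)-y\,x^t\beta\},\qquad
 \wh F(\beta)=\frac1n\sum_{i=1}^n\{\Psi(x_i^t\beta)-y_i\,x_i^t\beta\}.
\]
They are convex, and they are negative log-likelihoods when the link is canonical. Unless we say
otherwise, $c$ and $C$ are positive constants that depend only on $L$, on $g$ and on any parameter
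shown as a subscript. Their values may change from line to line.

\subsection{Extended Latent Factor Generalized Linear Models}\label{sec:elfm}

Let $x=x_y+x_\perp$ be the orthogonal decomposition of the features along a subspace $\mB_y$ and
its complement. We call $x_\perp$ \emph{irrelevant} if $\E(x_\perp\,|\,x_y,y)=0$. This strengthens
the requirement of zero correlation that suffices for the squared loss.

In Equation~\eqref{eq:elfm} we take $(q,y)$, $e$ and $x_\perp$ to be independent. The vectors
$q,e\in\mB_y$ and $x_\perp\in\mB_y^\perp$ are centered, with covariances $\Sigma_q$, $\Sigma_e$
and $\Sigma_\perp$. We normalize so that $\la_1(\Sigma_e)\le1$ and $\alpha\in\mR(\Sigma_q)$. The
rank of $\Sigma_q$ is $r_q$ and its smallest positive eigenvalue is $\la_q$. None of these objects
is known.

\subsection{Parsimonious Linear Reductions}\label{sec:path}

Let $f:\R^p\to\R$ be convex and differentiable. Starting from $\beta_0=0$, define
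\begin{equation}\label{eq:alg}
 w_s=-\nabla f(\beta_s),\qquad \mB_{s+1}=\operatorname{span}\{w_0,\dots,w_s\},\qquad
 \beta_{s+1}\in\mathop{\rm arg\,min}_{\beta\in\mB_{s+1}}f(\beta),
\end{equation}
and terminate if $w_s=0$. For $f=\wh F$, the direction $w_s$ is the sample covariance of the
features with the current residuals, and $\beta_{s+1}$ is the fit on $s+1$ components. For the
squared loss this is PLS. For general losses it is essentially the method of \cite{momma}. It is
known in optimization from \cite{ny}, see also \cite{dt}.

Following \cite{hr}, we interpolate by $\beta_{s+u}=(1-u)\beta_s+u\beta_{s+1}$ for $0<u<1$. The
minimum in Equation~\eqref{eq:alg} may fail to exist, as it does when the components separate the
two classes. In that case there is a nonzero $v\in\mB_{s+1}$ along which $f$ does not increase,
and we put $\beta_{s+u}=\beta_s+uv/(1-u)$ for $0<u<1$. We call $t\mapsto\beta_t$ the
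\emph{PLS path of $f$}. It is continuous and $f(\beta_t)$ is non-increasing.

Since $w_s\perp\mB_s$, the directions $w_i$ are mutually orthogonal. Hence, summing over integers,
\begin{equation}\label{eq:weights}
 \beta_t=\sum_{i<t}a_i(t)w_i,\qquad
 a_i(t):=\frac{\ip{w_i}{\beta_t}}{\|w_i\|^2}\ \ge\ \frac{f(\beta_i)-f(\beta_t)}{\|w_i\|^2}\ \ge\ 0,
\end{equation}
where the first inequality is convexity combined with $\ip{w_i}{\beta_i}=0$. We define the
\emph{clock} and, for $\la>0$, the stopping index
\begin{equation}\label{eq:clock}
 \tau(t)=\sum_{i<t}\bar a_i(t),\qquad \bar a_i(t)=\max_{i\le u\le t}a_i(u),\qquad
 t_\la=\min\{t:\tau(t)=1/\la\}.
\end{equation}
If the path terminates before the clock reaches $1/\la$, then $t_\la$ is the terminal index. The
clock is continuous and diverges along an unbounded path, so $\beta_{t_\la}$ always exists. For the
squared loss, $\tau(s)=\Tr\{(U_s\wh\Sigma U_s)^\dagger\}$ with $U_s$ the orthogonal projection onto
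$\mB_s$. This is the intrinsic regularization parameter of \cite{hanke} and \cite{hr}.
Equation~\eqref{eq:clock} is thus a relative of the rule of \cite{fk23}, which monitors the
condition number of the same matrix.

\section{Generalized Partial Least Squares}\label{sec:gpls}

We study the PLS path of $F$, then that of $\wh F$, and then the effect of reweighting. All proofs
are in Appendix~\ref{app:proofs}.

\subsection{Population Generalized Partial Least Squares}

\begin{lemma}\label{lem:adapt}
Let Assumption~\ref{ass} hold and let $x_\perp$ be irrelevant. The population losses of $(x,y)$ and
of $(x_y,y)$ have the same PLS paths.
\end{lemma}

\begin{theorem}\label{thm:pop}
In the setting of Lemma~\ref{lem:adapt}, let $\Sigma_y=\E(x_yx_y^t)$, let $\beta_s$ be an iterate
on the PLS path of $F$ and let $b\in\mB_y$. For every integer $0\le k<s/2$,
\[
 F(\beta_s)-F(b)\le\frac{2\,\la_{k+1}(\Sigma_y)\,\|b\|^2}{(s-2k)^2}.
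\]
If $\nabla^2F\succeq K^{-1}\Sigma$ on the set $\{F\le F(0)\}$ and $F(b)\le F(\beta_s)$, then also
$\|\beta_s\|\le2K\|b\|$.
\end{theorem}

These are nonlinear counterparts of two results of \cite{dj93,dj95}, which say that PLS fits closer
than principal component regression and that it shrinks. The case $k=0$ is the classical estimate
of \cite{ny}. That outlying eigenvalues cost few steps is known for quadratic losses from
\cite{al}. Under Equation~\eqref{eq:elfm}, the choice $k=r_q$ gives
$F(\beta_s)-F(\alpha)\le2\sigma^2\|\alpha\|^2/(s-2r_q)^2$ for $s>2r_q$.

\subsection{Sample Generalized Partial Least Squares}

Fix a target $\bo$ with $\|\bo\|_\Sigma\le L$. It may be a minimizer of $F$ or the latent vector
$\alpha$. Let $H=\nabla^2F(\bo)$, which satisfies $c\Sigma\preceq H\preceq\Sigma$ by
Lemma~\ref{lem:curv}. For $\la>0$ put $\Sigma_\la=\Sigma+\la I$, $H_\la=H+\la I$ and
$W=\la H_\la^{-1}$. Let $\Pi_\la$ be the projection onto the eigenspaces of $H$ with eigenvalues at
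most $\la$. For $0<\nu\le1/3$ define
\[
 d_\la=\Tr(\Sigma\Sigma_\la^{-1}),\qquad
 \delta_\la=\sqrt{\frac{d_\la+\log(1/\nu)}{n}},\qquad
 \eps_\la=\delta_\la+\|\nabla F(\bo)\|_{\Sigma_\la^{-1}}.
\]
The last term is zero when $\bo$ minimizes $F$. Finally, define the observable integer
\begin{equation}\label{eq:budget}
 s_\la=\min_{k\ge0}\Big\{2k+\Big\lceil\sqrt{1+\la_{k+1}(\wh\Sigma)/\la}\,\Big\rceil\Big\}.
\end{equation}

\begin{theorem}\label{thm:sam}
Let Assumption~\ref{ass} hold, let $\wh\beta_t$ be the PLS path of $\wh F$ and let $m\ge1$. If
$\eps_\la\le c$, then with probability at least $1-\nu$, for all
$\min(s_\la,t_\la)\le t\le t_\la$,
\begin{equation}\label{eq:main}
 \|\wh\beta_t-\bo\|_\Sigma\le C_m\mE,\qquad
 \|\wh\beta_t-\bo\|\le\|\Pi_\la\bo\|+C_m\frac{\mE}{\sqrt\la},
\end{equation}
where
\[
 \mE=\|W^m\bo\|_H+\omega\,\|W^{1/2}\bo\|_H^2+\eps_\la .
\]
\end{theorem}

By the Cauchy--Schwarz inequality, $\|W^{1/2}\bo\|_H^2\le L\|W\bo\|_H$. If $\bo$ minimizes $F$, the
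case $m=1$ therefore gives
\[
 F(\wh\beta_t)-F(\bo)\le C\Big\{\la^2\|H_\la^{-1}\bo\|_H^2+\frac{d_\la+\log(1/\nu)}{n}\Big\}.
\]
This is the classical bias-variance bound for ridge regression, extended to penalized likelihoods
by \cite{mf}. Here it is reached without a penalty by a fit on at most $s_\la$ components. By
Equation~\eqref{eq:budget}, any $k$ leading directions of variation add at most $2k$ components,
whatever their variances. The theorem does not say that the sample subspaces are close to the
population subspaces. The proof never compares them, which is why no stability constant appears.

For the identity link one has $\omega=0$, so the bias is of arbitrarily high order in $\la$. For a
nonlinear link the middle term of $\mE$ is at best of order $\la$. We show in
Section~\ref{sec:sat} that it cannot be omitted.

\subsection{Iteratively Reweighted Partial Least Squares}

Let $\wh\beta^{(0)}$ be any of the estimators in Theorem~\ref{thm:sam}. Given $\wh\beta^{(k)}$,
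consider the quadratic function
\begin{equation}\label{eq:irpls}
 f_k(\beta)=\ip{\nabla\wh F(\wh\beta^{(k)})}{\beta}
 +\tfrac12\|\beta-\wh\beta^{(k)}\|^2_{\nabla^2\wh F(\wh\beta^{(k)})}.
\end{equation}
Let $\wh\beta^{(k+1)}$ be the point at which the PLS path of $f_k$, started at the origin, is
stopped by Equation~\eqref{eq:clock} with the same $\la$. This is linear PLS with weights
$g'(x_i^t\wh\beta^{(k)})$ applied to the usual working response. For a canonical link it is the
step of \cite{marx}, apart from standardization and the choice of the number of components.

\begin{theorem}\label{thm:irpls}
Let Assumption~\ref{ass} hold. If $\eps_\la+\|W^{1/2}\bo\|_H\le c$, then with probability at least
$1-\nu$, for all $k\ge0$,
\[
 \|\wh\beta^{(k)}-\bo\|_\Sigma\le C\mE_k,\qquad
 \|\wh\beta^{(k)}-\bo\|\le\|\Pi_\la\bo\|+C\frac{\mE_k}{\sqrt\la},
\]
where
\[
 \mE_k=\|e^{-H/(4\la)}\bo\|_H+\eps_\la+2^{-k}.
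\]
\end{theorem}

After $\log_2n$ steps the last term is negligible. The bound then has the form that \cite{hr}
obtained for the prediction error of linear PLS with fixed design, so the nonlinear link costs only
constants. The hypothesis holds as soon as the first-order bias and $\eps_\la$ are below a fixed
level. We do not claim that the iterates converge to a point. They enter a ball of the stated
radius and never leave it.

We now return to the latent factor model and set
\[
 \eta_q=\frac{\sigma^2}{\la_q}+\sqrt{\frac{d_q+\log(1/\nu)}{n}},\qquad
 d_q=r_q+\frac{\sigma^2\Tr(\Sigma_e)}{\la_q}
 +\sum_{j\ge1}\min\Big\{1,\frac{\la_j(\Sigma_\perp)}{\la_q}\Big\}.
\]

\begin{theorem}\label{thm:elfm}
Let Assumption~\ref{ass} and the model of Section~\ref{sec:elfm} hold, with
$\|\alpha\|_\Sigma\le L$ and $\eta_q\le1$. Let $\la=\la_q/\ell$, where
$C\{1+\log(1/\eta_q)\}\le\ell\le c/\eta_q$. With probability at least $1-\nu$, for all
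$k\ge\log_2(1/\eta_q)$,
\[
 \|\wh\beta^{(k)}-\alpha\|_\Sigma\le C\sqrt\ell\,\eta_q,\qquad
 \sqrt{\la_q}\,\|\wh\beta^{(k)}-\alpha\|\le C\ell\,\eta_q .
\]
\end{theorem}

With the smallest admissible $\ell$, the estimation error is of order $\eta_q\log(1/\eta_q)$ for
small $\eta_q$. The two terms of $\eta_q$ correspond to the bias and the stochastic error in
Theorem~3.8 of \cite{fk23} for the identity link. That theorem needs only fourth moments, but its
constants contain the stability constants and grow with $\la_1(\Sigma_\perp)$. In
Theorem~\ref{thm:elfm} an irrelevant direction contributes at most one unit to $d_q$. The
irrelevant eigenvalues may also lie among the latent ones.

For prediction, the parameter $\la$ can be selected from the data in the standard way.

\begin{lemma}\label{lem:holdout}
Let Assumption~\ref{ass} hold and let $\bo$ minimize $F$. Among fixed vectors $b_1,\dots,b_J$, let
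$\check\beta$ have the smallest loss on a new sample of size $n$. If
$r:=\min_j\|b_j-\bo\|_\Sigma+\sqrt{\log(2J/\nu)/n}\le c$, then $\|\check\beta-\bo\|_\Sigma\le Cr$
with probability at least $1-\nu$.
\end{lemma}

\section{Examples}\label{sec:ex}

Two analytical examples show in which sense the bounds are sharp.

\subsection{Polynomial Spectra}

Fix $a>1$, $\mu\ge0$ and $\nu$. Suppose that $\la_j(\Sigma)\le j^{-a}$ and that $F$ has a minimizer
$\bo=H^\mu v$ with $\|v\|\le1$. Then $d_\la\le C_a\la^{-1/a}$ and $\|\Pi_\la\bo\|\le\la^\mu$.
Moreover $\|W^{1/2}\bo\|_H^2\le\la$ and $\|e^{-H/(4\la)}\bo\|_H\le C_\mu\la^{\mu+1/2}$. Take
$\la=n^{-a/\{a(2\mu+1)+1\}}$ and $k\ge\log_2n$. For large $n$, Theorem~\ref{thm:irpls} gives
\begin{equation}\label{eq:rates}
 \|\wh\beta^{(k)}-\bo\|_\Sigma^2\le C_{a,\mu,\nu}\,n^{-\frac{a(2\mu+1)}{a(2\mu+1)+1}},\qquad
 \|\wh\beta^{(k)}-\bo\|^2\le C_{a,\mu,\nu}\,n^{-\frac{2a\mu}{a(2\mu+1)+1}}.
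\end{equation}
By Lemma~\ref{lem:holdout}, selection over the dyadic $\la\in[1/n,1]$ attains the first rate
without knowledge of $a$ and $\mu$. For $\mu\le1/2$, Theorem~\ref{thm:sam} gives both rates without
reweighting. Lemma~\ref{lem:conc}(b) then shows that $s_\la\le C_a\la^{-1/(a+2)}$ components
suffice, whereas up to $\la^{-1/a}$ principal components have variance above $\la$.

Both rates are minimax for Gaussian and for logistic responses when $p$ is unrestricted and $L$ is
large enough. Indeed, let $N=\lfloor\la^{-1/a}\rfloor$, let $x\sim\mathcal N(0,\la I_N)$ and let
$\bo\in\{\pm c(n\la)^{-1/2}\}^N$. By rotational symmetry, $\bo$ is an eigenvector of $H$ with an
eigenvalue of order $\la$. Since $\|\bo\|\le c\la^\mu$, these models belong to the class for small
$c$. Neighbouring vertices of the cube have bounded Kullback--Leibler divergence. Assouad's lemma
\citep[Theorem~2.12]{tsy} gives lower bounds of order $N/n$ and $N/(n\la)$ for the two risks, which
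match Equation~\eqref{eq:rates}.

\subsection{Saturation}\label{sec:sat}

Let $g$ be logistic, let $z\sim\mathcal N(0,1)$ and let $y$ be binary with $\E(y\,|\,z)=g(z)$. Let
$v(z)$ be the residual of the $L^2$-projection of $g(z)-1/2$ onto $zg'(z)$. It is bounded and
nonzero. For small $\kappa>0$ take $x=(z,\sqrt\kappa\,v(z))^t$ and $\bo=(1,0)^t$.
Assumption~\ref{ass} holds with $L$ free of $\kappa$. The Hessian $H$ is diagonal, so
$\|W^m\bo\|_H\asymp\la^m$ and $\|W^{1/2}\bo\|_H^2\asymp\la$ for small $\la$.

On the population path, $w_0=(c_1,\sqrt\kappa\,c_2)^t$ with $c_1,c_2>0$ free of $\kappa$. Multiply
the second coordinate of $\beta$ by $\sqrt\kappa$. Then $F$ and $\|\cdot\|_\Sigma$ no longer depend
on $\kappa$, and $\mB_1$ becomes the line of slope $\kappa c_2/c_1$. Hence $\mB_1$ and $\beta_1$
are at $\Sigma$-distance of order $\kappa$ from $\bo$, and $F(\beta_1)-F(\bo)\asymp\kappa^2$. In
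the original coordinates, the second entry of $w_1$ is $O(\kappa^{3/2})$. Its first entry is
$O(\kappa^2)$ because $w_1\perp w_0$. As $\beta_2=\bo$, Equation~\eqref{eq:weights} yields
\[
 \tau(3/2)\ge\frac{a_1(2)}2\ge\frac{F(\beta_1)-F(\bo)}{2\|w_1\|^2}\ge\frac{c_3}{\kappa}.
\]
For $\la=2\kappa/c_3$ we get $t_\la<3/2$, and so $\|\beta_{t_\la}-\bo\|_\Sigma\ge c\la$. For fixed
$\kappa$, the two sample directions and iterates converge almost surely to their population
values, so the same holds for the sample path when $n$ is large. Thus Theorem~\ref{thm:sam} would
be false for every $m>1$ without the middle term of $\mE$. After reweighting, the bias in this
example is at most $Ce^{-c/\la}$.

\section{Discussion}\label{sec:disc}

Shrinkage, parsimony and optimal regularization are properties of PLS that survive the passage to a
nonlinear link. Freedom from saturation does not survive, and reweighting restores it. Randomness
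enters the proofs of the three sample theorems only through Lemma~\ref{lem:conc}, so they extend to
dependent data whenever that lemma does. Several questions remain. Assumption~\ref{ass} excludes
heavy tails and Poisson regression. The budget $s_\la$ is proved for the first stage only.
Theorem~\ref{thm:elfm} needs the order of magnitude of $\la_q$, since validation targets the
minimizer of $F$ rather than $\alpha$. We have not tried to optimize constants and we report no
numerical experiments.

\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Random Vectors}

Assumption~\ref{ass} holds throughout this subsection.

\begin{lemma}\label{lem:curv}
One has $\nabla^2F\preceq\Sigma$ and $\nabla^2\wh F\preceq\wh\Sigma$ everywhere, and
$\nabla^2F(\beta)\succeq c_R\Sigma$ if $\|\beta\|_\Sigma\le R$. For all $\beta,\beta',u,v$,
\[
 |u^t\{\nabla^2F(\beta)-\nabla^2F(\beta')\}v|
 \le C\omega\|\beta-\beta'\|_\Sigma\|u\|_\Sigma\|v\|_\Sigma .
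\]
\end{lemma}
\begin{proof}
We have $\nabla^2F(\beta)=\E\{g'(x^t\beta)xx^t\}$, and likewise for $\wh F$. The upper bounds follow
from $g'\le1$, and the display from H\"older's inequality. By the Cauchy--Schwarz and Chebyshev
inequalities, $\E\{(x^tu)^2\mathbf 1(|x^t\beta|>M)\}\le C\|u\|_\Sigma^2R/M$. Take $M=2CR$ and
$c_R=\frac12\min_{|z|\le M}g'(z)$.
\end{proof}

The next statement is Theorem~5.5 of \cite{dirksen} combined with the majorizing measure theorem,
see \cite{tal}.

\begin{theorem}\label{thm:chain}
Let $Z\subset\R^N$ be bounded with Gaussian width $w$. Let $(\varphi_z)_{z\in Z}$ be functions of
$(x,y)$ with $\|\varphi_z\|_{\psi_2}\le A$ and $\|\varphi_z-\varphi_{z'}\|_{\psi_2}\le A\|z-z'\|$.
For an absolute constant $C$ and any $v\ge1$, with probability at least $1-e^{-v}$,
\[
 \sup_{z\in Z}\Big|\frac1n\sum_{i=1}^n\varphi_z^2(x_i,y_i)-\E\varphi_z^2\Big|
 \le CA^2\Big\{\sqrt{\frac{w^2+v}{n}}+\frac{w^2+v}{n}\Big\}.
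\]
\end{theorem}

\begin{lemma}\label{lem:conc}
Fix $R\ge1$ and $b\in\R^p$, and let $\delta=\delta_\la\le1$. With probability at least $1-\nu$:
\begin{itemize}
\item[(a)] $\|\nabla\wh F(\beta)-\nabla F(\beta)\|_{\Sigma_\la^{-1}}\le C_R\delta$ for all
$\|\beta\|_{\Sigma_\la}\le R$;
\item[(b)] $\wh\Sigma\preceq C\Sigma_\la$;
\item[(c)] $|u^t\{\nabla^2\wh F(\beta)-\nabla^2F(b)\}u|\le
C(\delta+\|\beta-b\|_{\Sigma_\la})\|u\|_{\Sigma_\la}^2$ for all $\beta,u$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal U=\{u:\|u\|_{\Sigma_\la}\le1\}$. The set $\Sigma^{1/2}\mathcal U$ lies in the unit
ball and has Gaussian width at most $\sqrt{d_\la}$. Apply Theorem~\ref{thm:chain} with
$v=\log(3/\nu)$ to the functions $g(x^t\beta)-y+x^tu$, indexed by
$(\Sigma^{1/2}\beta,\Sigma^{1/2}u)$ with $\beta\in R\,\mathcal U$ and $u\in\mathcal U$. The
difference of the squares at $u$ and $-u$ is $4\{g(x^t\beta)-y\}x^tu$, which proves (a). The
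functions $\sqrt{g'(x^tb)}\,x^tu$ give (c) at $\beta=b$ in the same way.

For the rest we use a rearrangement argument in the manner of \cite{mend}. Let $D=n\delta^2$, so
$1\le D\le n$. Apply Theorem~\ref{thm:chain} to the functions $x^tu$ on each subsample $I$ of size
$j$, with $v=2j\log(en/j)+\log(3/\nu)$. Since $\binom nj\le(en/j)^j$, with probability at least
$1-\nu/3$,
\[
 \sum_{i\in I}(x_i^tu)^2\le C\{D+|I|\log(en/|I|)\}\qquad
 \text{for all }u\in\mathcal U\text{ and all }I\neq\emptyset.
\]
The case $|I|=n$ is (b). Fix $u\in\mathcal U$ and sort the numbers $(x_i^tu)^2$. The
$\lceil D\rceil$ largest have sum at most $CD\log(en/D)\le Cn\delta$. For $j>\lceil D\rceil$ the
$j$-th largest is at most $C\log(en/j)$, so the squares of these remaining numbers have sum at most
$Cn$. Use $|g'(z)-g'(z')|\le1$ on the first group, and the Lipschitz bound with Cauchy--Schwarz on
the second. This gives
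\[
 \frac1n\sum_{i=1}^n|g'(x_i^t\beta)-g'(x_i^tb)|\,(x_i^tu)^2
 \le C\delta+C\omega\|\beta-b\|_{\wh\Sigma},
\]
and (c) follows from (b) and the case $\beta=b$.
\end{proof}

\subsection{Numerical Perturbation Theory}

This subsection is deterministic. We consider the PLS path of a convex, twice continuously
differentiable $f$ and a vector $b$. We write
\[
 v_t=\beta_t-b,\qquad h_t=f(\beta_t)-f(b),
\]
and recall that $h_t$ is non-increasing. Here $H$ is any positive semidefinite matrix,
$H_\la=H+\la I$, and $\Pi_\kappa$ is its spectral projection for $[0,\kappa]$. For $\kappa\ge\la$
and every $v$,
\begin{equation}\label{eq:split}
 \|\Pi_\kappa v\|\le\sqrt{2\kappa}\,\|v\|_{H_\la^{-1}},\qquad
 \|v\|^2\le\|\Pi_\kappa v\|^2+\frac{\|v\|_H^2}{\kappa},\qquad
 \|v\|_{H_\la}^2\le2\|v\|_H^2+\la\|\Pi_\la v\|^2 .
\end{equation}

\begin{lemma}\label{lem:bessel}
For every integer index $i$ of the path,
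\begin{equation}\label{eq:bessel}
 \sum_{j\ge i:\ h_j>0}\frac{h_j^2}{\|w_j\|^2}\le\|v_i\|^2 .
\end{equation}
If $\nabla^2f\preceq G$ everywhere, then for every integer index $s$ and every $k\ge0$,
\begin{equation}\label{eq:count}
 s-2k\le\sqrt{2\la_{k+1}(G)}\,\sum_{i<s}\frac{\sqrt{h_i-h_{i+1}}}{\|w_i\|}.
\end{equation}
\end{lemma}
\begin{proof}
For $j\ge i$, orthogonality and convexity give
$\ip{w_j}{b-\beta_i}=\ip{w_j}{b-\beta_j}\ge h_j$. Bessel's inequality yields
Equation~\eqref{eq:bessel}.

Let $u_i=w_i-w_{i+1}$, so that $\|u_i\|\ge\|w_i\|>0$ for $i<s$. The $u_i$ with even index are
mutually orthogonal, and so are those with odd index. Let $Q$ project onto the orthogonal
complement of $k$ leading eigenvectors of $G$. Since $I-Q$ has trace at most $k$,
\[
 s-2k\le\sum_{i<s}\frac{\|Qu_i\|^2}{\|u_i\|^2}\le\sum_{i<s}\frac{\|Qu_i\|}{\|w_i\|}.
\]
The convex function $\varphi=f+\ip{w_{i+1}}{\cdot}$ has a global minimum at $\beta_{i+1}$. It
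agrees with $f$ on $\mB_{i+1}$ and has gradient $-u_i$ at $\beta_i$. Thus, for all $z>0$,
\[
 0\le\varphi(\beta_i+zQu_i)-\varphi(\beta_{i+1})
 \le h_i-h_{i+1}-z\|Qu_i\|^2+\tfrac12z^2\la_{k+1}(G)\|Qu_i\|^2 .
\]
Optimizing in $z$ gives $\|Qu_i\|^2\le2\la_{k+1}(G)(h_i-h_{i+1})$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\zeta_i=\nabla f(\beta_i)-Hv_i$. For all $\kappa\ge\la$ and all $t$,
\[
 \|\Pi_\kappa v_t\|\le e^{\kappa\tau(t)}
 \Big\{\|\Pi_\kappa b\|+\sqrt{2\kappa}\sum_{i<t}\bar a_i(t)\|\zeta_i\|_{H_\la^{-1}}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $B$ be the term in braces. For $u\le t$, Equation~\eqref{eq:weights} reads
$v_u=-b-\sum_{i<u}a_i(u)(Hv_i+\zeta_i)$, with $0\le a_i(u)\le\bar a_i(t)$. Therefore
$\|\Pi_\kappa v_u\|\le B+\kappa\sum_{i<u}\bar a_i(t)\|\Pi_\kappa v_i\|$. Induction on
$\lceil u\rceil$ gives $\|\Pi_\kappa v_u\|\le B\prod_{i<u}\{1+\kappa\bar a_i(t)\}$.
\end{proof}

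The following perturbation bound is the core of the paper.

\begin{theorem}\label{thm:pert}
Let $\nabla^2f\preceq G$ everywhere and define $s_\la$ by Equation~\eqref{eq:budget} with $G$ in
place of $\wh\Sigma$. Let $\Pi_\la b=0$, $K\ge1$, $0\le\omega\le K$ and $\eta>0$. Suppose that every
$v=zv_t$ with $0\le z\le1$ and $t\le t_\la$ satisfies
\begin{itemize}
\item[(i)] $\|v\|_{H_\la}\le K$;
\item[(ii)] $\ip{\nabla f(b+v)}{v}\ge K^{-1}\|v\|_H^2-\eta\|v\|_{H_\la}$;
\item[(iii)] $|\ip{\nabla f(b+v)-Hv}{u}|\le\omega\|v\|_H^2\|u\|_H+\eta\|u\|_{H_\la}$ for all $u$.
\end{itemize}
Then, for all $m\ge1$ and $\min(s_\la,t_\la)\le t\le t_\la$,
\[
 \|v_t\|_{H_\la}\le C_m\mE,\qquad
 \mE:=\|(\la H_\la^{-1})^mb\|_H+\omega\la\|b\|^2+\eta,
\]
where $C_m$ depends only on $K$ and $m$.
\end{theorem}
\begin{proof}
In this proof, constants depend only on $K$ and, where shown, on $m$. Integrating (ii) along the
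segment from $b$ to $\beta_t$ gives
\begin{equation}\label{eq:p1}
 \|v_t\|_H^2\le2K\{h_t+\eta\|v_t\|_{H_\la}\},\qquad t\le t_\la .
\end{equation}
For an integer $i$ and $i\le u\le t_\la$ we have $\ip{w_i}{\beta_u}=\ip{w_i}{v_u-v_i}$. By (i) and
(iii),
\begin{equation}\label{eq:p2}
 \ip{w_i}{\beta_u}\le C\|v_i\|_H\{\|v_i\|_H+\|v_u\|_H\}
 +\eta\{\|v_i\|_{H_\la}+\|v_u\|_{H_\la}\}.
\end{equation}

\emph{Step 1: the accumulated nonlinearity.} By (i), Equation~\eqref{eq:p1} and the monotonicity
of $h$, we have $\|v_u\|_H^2\le C\max(h_i,\eta)$ for $i\le u\le t_\la$. Equation~\eqref{eq:p2} then
gives $\bar a_i(t_\la)\le C\max(h_i,\eta)/\|w_i\|^2$. If $h_i>\eta$, it follows that
$\bar a_i(t_\la)\|v_i\|_H^2\le Ch_i^2/\|w_i\|^2$. If $h_i\le\eta$, then $\|v_i\|_H^2\le C\eta$.
Equation~\eqref{eq:bessel} at index zero and $\tau(t_\la)\le1/\la$ yield
\[
 \sum_{i<t_\la}\bar a_i(t_\la)\|v_i\|_H^2\le C\|b\|^2+C\eta/\la .
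\]
By (iii), $\|\zeta_i\|_{H_\la^{-1}}\le\omega\|v_i\|_H^2+\eta$. Hence Lemma~\ref{lem:low} gives
\begin{equation}\label{eq:p3}
 \|\Pi_\kappa v_t\|\le e^{\kappa\tau(t)}\{\|\Pi_\kappa b\|+C\sqrt\kappa\,\mE/\la\},
 \qquad \kappa\ge\la,\quad t\le t_\la .
\end{equation}
With $\kappa=\la$ and Equation~\eqref{eq:split} we get
$\|v_t\|_{H_\la}^2\le2\|v_t\|_H^2+C\mE^2$. Together with Equation~\eqref{eq:p1} and $\eta\le\mE$,
this gives
\begin{equation}\label{eq:p4}
 \|v_t\|_{H_\la}^2\le C_1\max(h_t,\mE^2),\qquad t\le t_\la,
\end{equation}
for some $C_1\ge1$. As $h$ is non-increasing, it remains to prove $h_t\le C_m\mE^2$ for
$t=\min(s_\la,t_\la)$. We fix this $t$ and may assume $h_t>\mE^2$. Then $\beta_t$ does not minimize
$f$, so the path has not terminated.

\emph{Step 2: a change of time.} Let $N=\lceil t\rceil$. Put $A_i=h_i/\|w_i\|^2$ for $i<N$ and
$T_i=\sum_{j<i}A_j$ for $i\le N$. For $i\le u\le t$ we have $\eta^2\le h_u\le h_i$, so
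Equations~\eqref{eq:p2} and~\eqref{eq:p4} give $\ip{w_i}{\beta_u}\le C_2h_i$ for some $C_2\ge1$.
Consequently
\begin{equation}\label{eq:p5}
 \tau(i)\le C_2T_i\quad(i<N),\qquad \tau(t)\le C_2T_N .
\end{equation}
Define a non-increasing function by $\phi=h_i$ on $[T_i,T_{i+1})$ and $\phi=0$ on $[T_N,\infty)$.
Equation~\eqref{eq:bessel} implies $\int_{T_i}^\infty\phi\le\|v_i\|^2$.

Take $0<u\le1/\la$ with $u\in[T_i,T_{i+1})$. Let $M=4^{m+1}C_1$ and $\kappa=M/u$. Then
$\kappa\ge\la$ and $\kappa\tau(i)\le C_2M$. By Equations~\eqref{eq:split}, \eqref{eq:p3}
and~\eqref{eq:p4},
\[
 \phi(2u)\le\frac{\|v_i\|^2}{u}\le\frac{\phi(u)}{4^{m+1}}
 +C_m\Big\{\frac{\|\Pi_\kappa b\|^2}{u}+\frac{\mE^2}{(\la u)^2}\Big\}.
\]
The vector $\Pi_\kappa b$ involves only eigenvalues $z\in(\la,M/u]$. For these,
$z(1+z/\la)^{-2m}\ge(\la/2)^{2m}z^{1-2m}\ge c_m(\la u)^{2m}/u$. So the term in braces is at most
$C_m(\la u)^{-2m}\mE^2$. The bounded function $\Phi(u)=(\la u)^{2m}\phi(u)$ therefore satisfies
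$\Phi(2u)\le\Phi(u)/4+C_m\mE^2$. This also holds trivially when $u\ge T_N$. Taking the supremum
over $0<u\le1/(2\la)$ gives
\begin{equation}\label{eq:p6}
 \phi(u)\le C_m(\la u)^{-2m}\mE^2,\qquad 0<u\le1/\la .
\end{equation}

\emph{Step 3: conclusion.} If $T_N\ge1/(C_2\la)$, then $h_t\le\phi(1/(2C_2\la))\le C_m\mE^2$.
Otherwise $\tau(t)<1/\la$ by Equation~\eqref{eq:p5}, so $t=s_\la=N$. Let $k$ attain the minimum that
defines $s_\la$, and put $\Lambda=\la_{k+1}(G)$ and $\gamma=1/(4m)$. Equation~\eqref{eq:count} and
the Cauchy--Schwarz inequality give
\[
 1+\frac\Lambda\la\le(N-2k)^2\le2\Lambda\Big(\sum_{i<N}A_ih_i^\gamma\Big)
 \Big(\sum_{i<N}\frac{h_i-h_{i+1}}{h_i^{1+\gamma}}\Big).
\]
The first sum equals $\int_0^{T_N}\phi^\gamma$. By Equation~\eqref{eq:p6} it is at most
$C_m\mE^{2\gamma}\int_0^{1/\la}(\la u)^{-1/2}du=2C_m\mE^{2\gamma}/\la$. The second sum is at most
$\int_{h_N}^\infty z^{-1-\gamma}dz=h_N^{-\gamma}/\gamma$. Hence $h_N^\gamma\le C_m\mE^{2\gamma}$, as
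required.
\end{proof}

For quadratic functions one can do better. The $H$-norm part of the next lemma is essentially
Proposition~5.2 with Lemma~5.3 of \cite{hr}, which rest on an inequality of \cite{nem86}. We repeat
their argument because we need it without their genericity condition.

\begin{lemma}\label{lem:quad}
Let $f(\beta)=\frac12\|H^{1/2}\beta-Y\|^2$ with $Y\in\mR(H)$. For every $b$ and an absolute
constant $C$,
\[
 \|v_{t_\la}\|_{H_\la}\le C\big\{\|e^{-H/(2\la)}b\|_{H_\la}+\|\nabla f(b)\|_{H_\la^{-1}}\big\}.
\]
\end{lemma}
\begin{proof}
Define polynomials by $r_t(z)=1-z\sum_{i<t}a_i(t)r_i(z)$. By induction,
$Y-H^{1/2}\beta_t=r_t(H)Y$. For integers $s\ge i$ we have $\ip{w_i}{\beta_s}=2(h_i-h_s)$, so each
$a_i$ is non-decreasing and $\tau(t)=-r_t'(0)$. We work in an eigenbasis of $H$ with eigenvalues
$z_j$. The $r_s$ are orthogonal polynomials for the weights $z_jY_j^2$ at the points $z_j$, so
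their zeros are positive and interlace. For $s<t\le s+1$, the convex combination $r_t$ of $r_s$ and
$r_{s+1}$ thus has $s+1$ positive zeros, whose reciprocals sum to $\tau(t)$. Let $t=t_\la$, $r=r_t$
and $\xi=Y-H^{1/2}b$. Then $H^{1/2}v_t=\xi-r(H)Y$. We claim that
\begin{equation}\label{eq:hr}
 \|v_t\|_H^2\le3\sum_je^{-z_j/\la}z_jb_j^2+2\sum_j\min(1,z_j/\la)\,\xi_j^2 .
\end{equation}

If the path terminates with $\tau(t)<1/\la$, then $r(H)Y=0$ and $r$ has no zero in $[0,\la]$. So
$H^{1/2}v_t=\xi$, and $\xi_j^2=z_jb_j^2$ whenever $z_j\le\la$. This gives Equation~\eqref{eq:hr}.

If $\tau(t)=1/\la$, let $\theta\ge\la$ be the smallest zero of $r$ and let
$\pi(z)=r(z)/(1-z/\theta)$. In the sums below, polynomials are evaluated at $z_j$. The polynomial
$\pi$ has degree $s$ and its leading coefficient has the same sign as that of $r_s$. Hence
$\sum_jz_jr\pi Y_j^2\ge0$, and
\[
 \sum_jr^2Y_j^2\le\sum_jr\pi Y_j^2\le\sum_{z_j\le\theta}rY_j^2,\qquad\text{that is,}\qquad
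 \sum_{z_j>\theta}r^2Y_j^2\le\sum_{z_j\le\theta}r(1-r)Y_j^2 .
\]
For $z_j>\theta$ we use $(\xi_j-rY_j)^2\le2\xi_j^2+2r^2Y_j^2$. For $z_j\le\theta$ we bound
$(\xi_j-rY_j)^2$ by twice itself and use the identity
$(\xi_j-rY_j)^2=rz_jb_j^2+(1-r)\xi_j^2-r(1-r)Y_j^2$. The terms in $Y_j^2$ have a non-positive sum.
Since $\max(0,1-z/\la)\le r(z)\le e^{-z/\la}$ on $[0,\theta]$, Equation~\eqref{eq:hr} follows.

As $\nabla f(b)=-H^{1/2}\xi$, the last sum in Equation~\eqref{eq:hr} is at most
$2\|\nabla f(b)\|_{H_\la^{-1}}^2$. Finally, Lemma~\ref{lem:low} with $\kappa=\la$ and
$\zeta_i=\nabla f(b)$ bounds $\sqrt\la\|\Pi_\la v_t\|$ by the right-hand side of the lemma. We
conclude by Equation~\eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:semi}
Let $\wt H\succeq0$ and $\wt H_\la=\wt H+\la I$. Suppose that
$|u^t(\wt H-H)u|\le\theta\|u\|_{H_\la}^2$ for all $u$, with $\theta\le1/2$. For $1/4\le a\le1$ and
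an absolute constant $C$,
\[
 \|e^{-a\wt H/\la}b\|_{\wt H_\la}\le
 C\big\{\|e^{-aH/(2\la)}b\|_{H_\la}+\theta\sqrt\la\,\|b\|\big\}.
\]
\end{lemma}
\begin{proof}
Let $X(z)=e^{-zH_\la}b$, $\wt X(z)=e^{-z\wt H_\la}b$ and $D=\wt X-X$. Then $D(0)=0$ and
$D'=-\wt H_\la D-(\wt H-H)X$, so
\[
 \tfrac12(\|D\|^2)'\le-\tfrac12\|D\|_{H_\la}^2+\theta\|D\|_{H_\la}\|X\|_{H_\la}
 \le-\tfrac14\|D\|_{H_\la}^2+\theta^2\|X\|_{H_\la}^2 .
\]
Since $\int_0^\infty\|X\|_{H_\la}^2=\|b\|^2/2$, we get
$\int_0^\infty\|D\|_{H_\la}^2\le2\theta^2\|b\|^2$. Thus $\|D(z)\|_{H_\la}\le4\theta\sqrt\la\|b\|$ for
some $z\in[a/(2\la),a/\la]$. Both $\|X\|_{H_\la}$ and $\|\wt X\|_{\wt H_\la}$ are non-increasing,
so $\|\wt X(a/\la)\|_{\wt H_\la}\le2\|X(a/(2\la))\|_{H_\la}+2\|D(z)\|_{H_\la}$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for the Population Algorithm}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:adapt}}]
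For $\beta\in\mB_y$ we have $x^t\beta=x_y^t\beta$, so the two losses agree. Irrelevance gives
$\nabla F(\beta)=\E[x_y\{g(x_y^t\beta)-y\}]$, so their gradients agree and lie in $\mB_y$. The claim
follows by induction in Equation~\eqref{eq:alg}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pop}}]
By Lemma~\ref{lem:adapt} we may use Lemma~\ref{lem:bessel} with $G=\Sigma_y$. We may assume
$h_s>0$. Equations~\eqref{eq:count} and~\eqref{eq:bessel} give
\[
 (s-2k)^2\le2\la_{k+1}(\Sigma_y)\Big(\sum_{i<s}\frac{h_i^2}{\|w_i\|^2}\Big)
 \Big(\sum_{i<s}\frac{h_i-h_{i+1}}{h_i^2}\Big)
 \le\frac{2\la_{k+1}(\Sigma_y)\|b\|^2}{h_s}.
\]
For the second claim let $i<s$ and $u=\beta_s-\beta_i$. Since $w_s\perp u$, the curvature bound
gives $h_i-h_s\ge\|u\|_\Sigma^2/(2K)$. As $h_s\ge0$,
\[
 0\le\ip{w_i}{\beta_s}=\ip{w_i-w_s}{u}\le\|u\|_\Sigma^2\le2Kh_i\le2K\ip{w_i}{b}.
\]
Divide by $\|w_i\|$, square and sum over $i<s$.
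\end{proof}

\subsection{Proofs for the Sample Algorithms}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sam}}]
Let $c_1\le1$ be the constant of Lemma~\ref{lem:curv} for the radius $L+1$. Then
$c_1\Sigma\preceq H\preceq\Sigma$, and we pass freely between the corresponding norms. Put
\[
 b=(I-\Pi_\la)\bo,\qquad \rho=\|\Pi_\la\bo\|_H,\qquad
 R=L+1+\frac{L^2+2}{c_1},\qquad R'=6(L+R+1).
\]
We have $\rho\le L$ and $\|b\|_{\Sigma_\la}\le\sqrt{2/c_1}\,L\le R$. We work on the event of
Lemma~\ref{lem:conc} for the radius $R'$ and this $b$. For $c$ small enough,
$C_{R'}\delta_\la\le1$.

We first show that $\|\wh\beta_t\|_\Sigma<R$ and $\|\wh\beta_t\|_{\Sigma_\la}<R'$ for all
$t\le t_\la$. Otherwise, let $t\le t_\la$ be the first index at which one of the two bounds is
attained. Since $|g(z)-g(0)-z|\le|z|$, for integers $i<t$ we have
\[
 \|\nabla\wh F(\wh\beta_i)-\Sigma\wh\beta_i\|_{\Sigma_\la^{-1}}\le L+R+1 .
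\]
Apply Lemma~\ref{lem:low} and Equation~\eqref{eq:split} with $(\Sigma,0,\la)$ in place of
$(H,b,\kappa)$. They give $\|\wh\beta_t\|_{\Sigma_\la}\le\sqrt2R+e\sqrt2(L+R+1)<R'$. Hence
$\|\wh\beta_t\|_\Sigma=R$. Consider the convex function
$D(\beta)=F(\beta)-F(\bo)-\ip{\nabla F(\bo)}{\beta-\bo}$. It satisfies $D(0)\le L^2/2$, and
$D(\beta)\ge c_1\|\beta-\bo\|_\Sigma/2$ when $\|\beta-\bo\|_\Sigma\ge1$. So
$D(\wh\beta_t)-D(0)\ge1$. Integrating Lemma~\ref{lem:conc}(a) from $0$ to $\wh\beta_t$ gives
\[
 0\ge\wh F(\wh\beta_t)-\wh F(0)\ge1-R'\big\{\|\nabla F(\bo)\|_{\Sigma_\la^{-1}}
 +C_{R'}\delta_\la\big\}.
\]
This is impossible when $c$ is small enough.

We now verify the hypotheses of Theorem~\ref{thm:pert} for $f=\wh F$, $G=\wh\Sigma$ and
$\eta=C(\eps_\la+\rho)$, with $C\omega$ in place of $\omega$ and a large constant $K$. All the points
$b+v$ in question lie in the $\Sigma_\la$-ball of radius $R'$. This gives (i). It also allows us to
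replace $\nabla\wh F$ by $\nabla F$ in (ii) and (iii), by Lemma~\ref{lem:conc}(a). Since
$\nabla^2F\preceq\Sigma$,
\begin{equation}\label{eq:gradb}
 \|\nabla F(b)\|_{H_\la^{-1}}+\|\nabla\wh F(b)\|_{H_\la^{-1}}\le C(\eps_\la+\rho).
\end{equation}
Lemma~\ref{lem:curv} gives $\ip{\nabla F(b+v)-\nabla F(b)}{v}\ge c_{R'}\|v\|_H^2$, and (ii)
follows. As $b+v-\bo=v-\Pi_\la\bo$, a Taylor expansion at $\bo$ and the same lemma give
\[
 |\ip{\nabla F(b+v)-\nabla F(\bo)-Hv+H\Pi_\la\bo}{u}|\le C\omega(\|v\|_H^2+\rho^2)\|u\|_H,
\]
and (iii) follows.

By the spectral theorem, $\rho\le2^m\|W^m\bo\|_H$ and $\la\|b\|^2\le2\|W^{1/2}\bo\|_H^2$.
Theorem~\ref{thm:pert} thus yields
\begin{equation}\label{eq:start}
 \|\wh\beta_t-b\|_{H_\la}\le C_m\mE,
\end{equation}
and Equation~\eqref{eq:main} follows from the triangle inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:irpls}}]
We keep the notation and the event of the previous proof, and write $c_0$ for the constant in the
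hypothesis. Put $\Delta_k=\|\wh\beta^{(k)}-b\|_{H_\la}$ and
$\mE_\infty=\|e^{-H/(4\la)}\bo\|_H+\eps_\la$. By the spectral theorem and
Equation~\eqref{eq:start} with $m=1$,
\[
 \rho+\|e^{-H/(4\la)}b\|_{H_\la}\le C\mE_\infty,\qquad
 \mE_\infty+\sqrt\la\|b\|+\Delta_0\le Cc_0 .
\]
By Lemmas~\ref{lem:conc}(c) and~\ref{lem:curv}, every $\beta$ on the segment from $b$ to
$\wh\beta^{(k)}$ satisfies
\[
 |u^t\{\nabla^2\wh F(\beta)-H\}u|\le\theta_k\|u\|_{H_\la}^2\quad\text{for all }u,\qquad
 \theta_k:=C(\mE_\infty+\Delta_k).
\]
Let $\wt H=\nabla^2\wh F(\wh\beta^{(k)})$ and $v=\wh\beta^{(k)}-b$. From Equation~\eqref{eq:irpls},
\[
 \nabla f_k(b)=\nabla\wh F(b)+\int_0^1\{\nabla^2\wh F(b+zv)-\wt H\}v\,dz .
\]
With Equation~\eqref{eq:gradb} this gives
$\|\nabla f_k(b)\|_{H_\la^{-1}}\le C\mE_\infty+2\theta_k\Delta_k$.

The weights $g'(x_i^t\wh\beta^{(k)})$ are positive, so $\nabla\wh F(\wh\beta^{(k)})\in\mR(\wt H)$. Up
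to an additive constant, $f_k$ therefore has the form required in Lemma~\ref{lem:quad}, with matrix
$\wt H$. If $\theta_k\le1/2$, that lemma and Lemma~\ref{lem:semi} with $a=1/2$ give
\[
 \Delta_{k+1}\le C\mE_\infty+C(\mE_\infty+\Delta_k)(\Delta_k+\sqrt\la\|b\|).
\]
Hence there are constants $c_2\le1$ and $C_3$ such that, whenever $\mE_\infty$, $\sqrt\la\|b\|$ and
$\Delta_k$ are all at most $c_2$, we have $\theta_k\le1/2$ and
$\Delta_{k+1}\le C_3\mE_\infty+\Delta_k/2$. Choose $c_0$ so small that these three conditions hold
for $k=0$ and that $C_3\mE_\infty\le c_2/2$. By induction, $\Delta_k\le c_2$ and
$\Delta_k\le2C_3\mE_\infty+2^{-k}$ for all $k$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:elfm}}]
We apply Theorem~\ref{thm:irpls} with $\bo=\alpha$. Note that $\ell\ge1$, that
$\|\alpha\|^2\le L^2/\la_q$ and that $x^t\alpha=q^t\alpha+\sigma e^t\alpha$.

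\emph{The stochastic term.} For $0\preceq A\preceq\Sigma$ we have
$\Tr(A\Sigma_\la^{-1})\le\Tr\{A(A+\la I)^{-1}\}$. Applying this to the three summands of
$\Sigma=\Sigma_q+\sigma^2\Sigma_e+\Sigma_\perp$ gives $d_\la\le\ell d_q$. Thus
$\delta_\la\le\sqrt\ell\,\eta_q$.

\emph{The gradient.} By independence, $\nabla F(\alpha)=\E(xZ)$ with $Z=g(x^t\alpha)-g(q^t\alpha)$,
and $\E(x_\perp Z)=0$. Moreover $|Z|\le\sigma|e^t\alpha|$ and
$|\E(Z\,|\,q)|\le\omega\sigma^2\|\alpha\|^2/2$. Therefore
\[
 |\ip{\nabla F(\alpha)}{u}|\le\tfrac12\omega\sigma^2\|\alpha\|^2\|u\|_\Sigma
 +\sigma^2\|\alpha\|\|u\|\le C\sqrt\ell\,\frac{\sigma^2}{\la_q}\|u\|_{\Sigma_\la}.
\]
So $\eps_\la\le C\sqrt\ell\,\eta_q$. Also $\|W^{1/2}\alpha\|_H^2\le\la\|\alpha\|^2\le L^2/\ell$. The
hypothesis of Theorem~\ref{thm:irpls} follows from the two bounds on $\ell$.

\emph{The bias.} Let $J=\E\{g'(x^t\alpha)qq^t\}+\E\{g'(x^t\alpha)\}\Sigma_\perp$ and
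$J_\la=J+\la I$. In $H=\E\{g'(x^t\alpha)xx^t\}$, the cross terms that involve $x_\perp$ vanish.
Since $\E\{g'(q^t\alpha)qe^t\}=0$, the Lipschitz bound on $g'$ and independence give
$|\E\{g'(x^t\alpha)(q^tu)(e^tu)\}|\le\omega\sigma\|\alpha\|\|u\|_\Sigma\|u\|$. Hence
\[
 |u^t(H-J)u|\le2\omega\sigma^2\|\alpha\|\|u\|_\Sigma\|u\|+\sigma^2\|u\|^2
 \le C\frac{\sigma^2}{\la}\|u\|_{H_\la}^2 .
\]
As $\sigma^2/\la\le\ell\eta_q\le c$, we have $H_\la/2\preceq J_\la\preceq2H_\la$, and the last bound
holds with $\|u\|_{J_\la}$ as well. The subspace $\mR(\Sigma_q)$ contains $\alpha$ and is invariant
under $J$. On it, the eigenvalues of $J_\la$ are at least $c_1\la_q/2$. Apply Lemma~\ref{lem:semi}
with $(J,H)$ in place of $(H,\wt H)$ and $a=1/4$. It gives
\[
 \|e^{-H/(4\la)}\alpha\|_{H_\la}\le C\exp(-c_1\ell/16)+C\frac{\sigma^2}{\sqrt\la}\|\alpha\|
 \le C\sqrt\ell\,\eta_q .
\]
Up to a constant, the left-hand side also bounds $\sqrt\la\|\Pi_\la\alpha\|$. Thus
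$\mE_k+\sqrt\la\|\Pi_\la\alpha\|\le C\sqrt\ell\,\eta_q$, and both claims follow from
$\la=\la_q/\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:holdout}}]
Move each $b_j$ along the segment towards $\bo$ to the point $b_j'$ at $\Sigma$-distance
$r_j=\min(1,\|b_j-\bo\|_\Sigma)$ from $\bo$. Let $V(\beta)$ be the loss of $\beta$ minus that of
$\bo$ on the new sample. Each summand of $V(b_j')$ is bounded in absolute value by
$|x^t(b_j'-\bo)|\{|y-g(0)|+|x^tb_j'|+|x^t\bo|\}$, so its sub-exponential norm is at most $Cr_j$. Its
mean lies in $[c_1r_j^2/2,r_j^2/2]$. By Bernstein's inequality, with probability at least $1-\nu$,
\[
 c_1r_j^2/2-Crr_j\le V(b_j')\le r_j^2/2+Crr_j\qquad\text{for all }j .
\]
The closest candidate is not moved, so $V(\check\beta)\le Cr^2$. If $\check\beta=b_j$, convexity and
$V(\bo)=0$ give $V(b_j')\le Cr^2$, and hence $r_j\le Cr$. For small $c$ this is less than one, so
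$r_j=\|\check\beta-\bo\|_\Sigma$.
\end{proof}

\end{document}
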